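# On the Degree of Uncomputability of Bandlimited Signals Described by Derivative Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

A signal of bandwidth at most $\pi$, that is, an entire function of exponential type at most $\pi$, is called computable if its derivatives at the origin form a computable sequence. We ask what happens when the $n$-th derivative is sampled at its own real instant $t_n$. We assume that the instants and the samples are computable, and that sampling at these instants distinguishes all signals of bandwidth at most $\pi$. The signal is then computable if the instants are bounded, if the signal is bounded on the real axis, or if its bandwidth is below $\pi$. In general it is hyperarithmetical, and the Turing degrees that occur are exactly those of the $\Pi^0_3$ singletons. All of these degrees occur for rational instants $0\le t_n\le h(n)$, where $h$ is any prescribed computable, non-decreasing, unbounded function. A single value of the signal can lie outside the whole arithmetical hierarchy of real numbers. We also show that uniqueness in the classical Abel–Goncharov interpolation problem, for exponential type at most $\pi$, is a $\Pi^1_1$-complete property of the instants.

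## 1. Introduction

A digital computer can access an analog signal only through a description, which is typically a list of linear measurements. Sampling theory tells us when such a list determines the signal. For digital processing, one also needs to know whether the signal can be computed from the list.

Boche, Böck and Mönich [1] study two descriptions of signals in $\mathcal E_\pi$, the most general class of signals with bandwidth at most $\pi$. One consists of the derivatives $f^{(n)}(0)$, and the other of polynomial approximations on discs. They prove that both define the same class $\mathcal{CE}_\pi$ of computable signals, although no algorithm translates the first into the second. They also prove that the bandwidths of these signals are exactly the numbers in $[0,\pi]$ that belong to the level $\Pi_2$ of the Zheng–Weihrauch hierarchy [2]. In their setting, the signal is computable and one of its parameters is not.

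Their first description reads all derivatives at the same instant. We drop this synchronization and consider the samples

$$f(t_0),\quad f'(t_1),\quad f''(t_2),\quad\dots$$

Recovering $f$ from these numbers is the Abel–Goncharov interpolation problem [3, 4]. We call the sequence of instants *determining* if no two signals in $\mathcal E_\pi$ have the same samples. Three questions arise.

1. Suppose that the instants are computable and determining, and that the samples of $f\in\mathcal E_\pi$ are computable. Does $f$ belong to $\mathcal{CE}_\pi$?
2. If not, how uncomputable can $f$ be? Do its values at least stay within the arithmetical hierarchy?
3. Is there a criterion for recognizing determining instants?

For bounded instants, the answer to the first question is yes (Theorem 1). This fails as soon as the instants may grow at any computable rate, however slow.

For the second question, we prove matching upper and lower bounds (Theorem 3). The Turing degrees of the signals so described are exactly the degrees of $\Pi^0_3$ singletons. They include every iterate $\emptyset^{(\alpha)}$ of the halting problem along a computable ordinal. The uncomputable signals that occur are necessarily unbounded on the real axis and have bandwidth exactly $\pi$.

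For the third question, we show that the determining sequences form a complete coanalytic set (Theorem 4). No Borel condition on the instants, such as a density or summability condition, can therefore characterize them.

The main difficulty is that each order of derivative gives us only one real parameter to choose. We show that a finite block of instants can nevertheless carry out any prescribed linear map between two finite families of pure tones, up to a scalar factor (Lemma 3). Such blocks let us lay out a binary tree along the successive derivatives of a signal. The bandwidth constraint then selects its branches.

Sections 2 and 3 contain the preliminaries, and Section 4 the positive results. Sections 5 and 6 give the construction. Sections 7 and 8 answer the second and third questions. Section 9 discusses the results and their relation to earlier work.

## 2. Bandlimited Signals and Derivative Samples

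We write $\mathbb N=\{0,1,\dots\}$ and $\mathbb N_+=\mathbb N\setminus\{0\}$. For an entire function $f$ with $a_n=f^{(n)}(0)$ and for $\rho>0$, put

$$\|f\|_\rho=\sup_{n\in\mathbb N}|a_n|\rho^{-n}.$$

The Taylor series gives

$$|f^{(n)}(z)|\le \|f\|_\rho\,\rho^n e^{\rho|z|}. \tag{1}$$

The *bandwidth* of $f$ is its exponential type,

$$B(f)=\limsup_{n\to\infty}|a_n|^{1/n}=\inf\{\rho>0:\|f\|_\rho<\infty\},$$

and $\mathcal E_\pi=\{f:B(f)\le\pi\}$. The Bernstein space $\mathcal B_\pi^\infty$ consists of the signals in $\mathcal E_\pi$ that are bounded on $\mathbb R$. It contains all signals in $\mathcal E_\pi$ of finite energy.

**Definition 1.** A *schedule* is a sequence $t=(t_n)_{n\in\mathbb N}$ of real numbers. We write $f[t]=(f^{(n)}(t_n))_{n\in\mathbb N}$. The schedule is *determining* if $f\mapsto f[t]$ is injective on $\mathcal E_\pi$.

For $\xi\in\mathbb R$, let $J_\xi g(z)=\int_\xi^z g$. A finite sequence $v=(v_0,\dots,v_{L-1})$ of real numbers is called a *word*, and we put $J_v=J_{v_0}\cdots J_{v_{L-1}}$. Thus $u=J_vg$ is the unique function with $u^{(L)}=g$ and $u^{(j)}(v_j)=0$ for $j<L$. In particular,

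$$g[t]=0\quad\Longrightarrow\quad g^{(n)}=J_{t_n}\cdots J_{t_{n'-1}}\,g^{(n')}\quad\text{for all }n<n'. \tag{2}$$

We write $|g|_T=\max_{[0,T]}|g|$. For $\xi\in[0,T]$, we have $|J_\xi g|_T\le T|g|_T$.

## 3. Preliminaries on Computability

We use the standard notions of computable analysis [5]. A *name* of an entire function $f$ is a double sequence $(q_{n,j})$ in $\mathbb Q+i\mathbb Q$ with $|q_{n,j}-f^{(n)}(0)|\le2^{-j}$. Names of real numbers are defined likewise. As in [1], $\mathcal{CE}_\pi$ consists of the signals in $\mathcal E_\pi$ that have a computable name.

**Definition 2.** An *Abel–Goncharov (AG) description* of $f\in\mathcal E_\pi$ is a pair $(t,y)$ of computable sequences such that $t$ is a determining schedule and $f[t]=y$.

The description used in [1] is the case $t=0$.

We identify subsets of $\mathbb N$ with elements $X\in2^{\mathbb N}$, and write $X|m$ for the first $m$ bits of $X$. For a nonempty binary string $\tau$, the string $\tau^-$ is obtained by deleting the last bit. For a signal or a real number $f$, we write $f\equiv_T X$ if $X$ computes a name of $f$ and a single oracle machine computes $X$ from every name of $f$. We then say that $f$ has the Turing degree of $X$; compare [6].

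A class $P\subseteq2^{\mathbb N}$ is $\Pi^0_3$ if there is a decidable relation $\mathsf R$ such that

$$X\in P\iff\forall k\,\exists j\,\forall n\ \mathsf R(k,j,X|n).$$

If $\{X\}$ is such a class, then $X$ is a *$\Pi^0_3$ singleton*. From $\mathsf R$, one can compute a function $r$ from binary strings to $\mathbb Q\cap[0,\frac12]$ with

$$X\in P\iff\lim_{m\to\infty}r(X|m)=0. \tag{3}$$

To see this, let $j_k(\sigma)$ be the least $j\le|\sigma|$ such that $\mathsf R(k,j,\cdot)$ holds on all prefixes of $\sigma$, or $|\sigma|+1$ if there is none. Then $X\in P$ if and only if $j_k(X|m)$ is eventually constant in $m$ for every $k$. Put $r(\sigma)=1/(k+2)$ for the least $k\le|\sigma|$ with $j_k(\sigma)\ne j_k(\sigma^-)$. Put $r(\sigma)=0$ if there is no such $k$ or if $\sigma$ is empty.

We also use the following classical facts [7, 8, 9].

- **(F1)** A set is hyperarithmetical if and only if it is $\Delta^1_1$. For each computable ordinal $\alpha$, the jump $\emptyset^{(\alpha)}$ is a $\Pi^0_2$ singleton, and hence a $\Pi^0_3$ singleton.
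- **(F2)** The indices of computable trees on $\mathbb N$ without infinite branches form a $\Pi^1_1$-complete set. The set of all trees on $\mathbb N$ without infinite branches is complete coanalytic.
- **(F3)** Some computable tree on $\mathbb N$ has infinite branches, but no hyperarithmetical one.

## 4. Descriptions That Preserve Computability

We begin with a standard compactness argument.

**Lemma 1.** *Let $t$, $y$ and $\rho>0$ be computable, and let $C\in\mathbb N$. If exactly one function $f$ satisfies $\|f\|_\rho\le C$ and $f[t]=y$, then $f$ has a computable name.*

*Proof.* The sequences with $|a_n|\le C\rho^n$ form a computably compact product of discs. On this set, the series $f^{(n)}(t_n)=\sum_j a_{n+j}t_n^j/j!$ converge effectively and uniformly. The solutions thus form an effectively closed subset, so it is semi-decidable whether they all lie in a given basic open set. Since there is exactly one solution, a search through the basic open sets yields a name for it. ∎

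**Theorem 1.** *Let $(t,y)$ be an AG description of $f\in\mathcal E_\pi$. Then $f\in\mathcal{CE}_\pi$ in each of the following cases:*

1. *$B(f)<\pi$;*
2. *$f\in\mathcal B_\pi^\infty$;*
3. *the schedule $t$ is bounded.*

*Proof.* In the first case, $\|f\|_\pi<\infty$. The same holds in the second case, by Bernstein's inequality. In both cases, Lemma 1 applies with $\rho=\pi$.

Now let $|t_n|\le R$ for all $n$, with $R>0$. We show that

$$\mathcal K=\{g:\|g\|_4<\infty,\ g[t]=0\}$$

is finite-dimensional. On $L^2[-R,R]$, the operator $J_{t_n}$ has Hilbert–Schmidt norm at most $2R$. The norm of its $d$-th exterior power is the product of its first $d$ singular values, which is at most $(2R/\sqrt d)^d$. If $g_1,\dots,g_d\in\mathcal K$ are linearly independent, then (1) and (2) give

$$0<\|g_1\wedge\dots\wedge g_d\|\le C\,(8R/\sqrt d)^{dn}$$

for all $n$, with $C$ independent of $n$. Hence $d\le64R^2$.

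As $\rho$ decreases to $\pi$, the subspaces $\{g\in\mathcal K:\|g\|_\rho<\infty\}$ decrease to $\mathcal K\cap\mathcal E_\pi=\{0\}$. One of them, with rational $\rho\in(\pi,4)$, is therefore already $\{0\}$. Lemma 1 applies with this $\rho$. ∎

Conversely, $f[t]$ is computable whenever $t$ is computable and $f\in\mathcal{CE}_\pi$. Every bounded, computable, determining schedule thus defines exactly the class $\mathcal{CE}_\pi$.

## 5. Linear Operations by Choice of Sampling Instants

For $T>0$ and $k\in\mathbb N_+$, define

$$\omega_k^T=\frac{(2k-1)\pi}{2T},\qquad e_k^T(z)=\sin(\omega_k^Tz),\qquad c_k^T(g)=\frac2T\int_0^Tg\,e_k^T.$$

The *tones* $e_k^T$ form an orthogonal basis of $L^2[0,T]$. We have $c_k^T(e_l^T)=\delta_{kl}$ and $|c_k^T(g)|\le2|g|_T$.

Put $A_T=-J_0J_T$. Then $u=A_Tg$ solves $-u''=g$ with $u(0)=u'(T)=0$. Consequently,

$$A_Te_k^T=(\omega_k^T)^{-2}e_k^T,\qquad c_k^T(A_Tg)=(\omega_k^T)^{-2}c_k^T(g).$$

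A *run* is a word $(0,T,\dots,0,T)$ whose length $N$ is a positive multiple of $4$. Its operator is $A_T^{N/2}$. This is the setting of Whittaker's two-point expansion [10].

For an integer $T$, we call the tones with $k\le3T$ *low*. They are the tones with frequency below $3\pi$. The projection

$$Q_Tg=\sum_{k\le3T}c_k^T(g)\,e_k^T$$

commutes with $A_T$. The next lemma says that a run suppresses high tones.

**Lemma 2.** *Let $g\in C[0,T]$.*

1. *If $T,j\in\mathbb N_+$, then $|A_T^j(g-Q_Tg)|_T\le6T\,9^{-2j}|g|_T$.*
2. *If $0<S\le T$ and $D\in\mathbb N_+$, then, as $j\to\infty$,*
$$\Big|A_S^jg-\sum_{k\le D}(\omega_k^S)^{-2j}c_k^S(g)\,e_k^S\Big|_T=O\big((\omega_{D+1}^S)^{-2j}\big).$$

*Proof.* 1. On $[0,T]$, the function in question is the sum of the uniformly convergent series $\sum_{k>3T}(\omega_k^T)^{-2j}c_k^T(g)e_k^T$. Since $\sum_{k>3T}(k-\frac12)^{-2}\le1/(3T)$, we have $\sum_{k>3T}(\omega_k^T)^{-2j}\le3T(3\pi)^{-2j}$. The claim follows.

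2. The operator $A_S$ is compact on $C[0,T]$. An eigenfunction with eigenvalue $\lambda\ne0$ solves $-\lambda u''=u$ with $u(0)=u'(S)=0$. It is therefore a multiple of some $e_k^S$ on all of $[0,T]$. On the closed invariant subspace where $c_1^S,\dots,c_{D+1}^S$ vanish, the spectral radius is thus $(\omega_{D+2}^S)^{-2}$. Apply the spectral radius formula on this subspace to $g-\sum_{k\le D+1}c_k^S(g)e_k^S$. ∎

The following lemma is our main analytic tool. It is essential that $L$ and $\gamma$ do not depend on the matrix $M$.

**Lemma 3.** *Let $T>0$ and $d\in\mathbb N_+$. Let $g_1,\dots,g_p$ be linearly independent entire functions that are real on $\mathbb R$. There exist $L\in\mathbb N_+$ and a rational $\gamma>0$ such that, for every $M\in[-1,1]^{d\times p}$, some word $v\in[0,T]^L$ satisfies*

$$c_l^T(J_vg_i)=\gamma M_{li}\qquad(l\le d,\ i\le p).$$

*Proof.* The idea is to make all these coefficients almost zero by alternating between the ends of a short interval, and then to create the desired values by moving a few instants slightly.

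Put $S=T/(2d+1)$, $\nu_k=\omega_k^S$ and $u_k=e_k^S$. Each $u_k$ equals $e_{k'}^T$ for some $k'>d$, so $c_l^T(u_k)=0$ for $l\le d$. The functions $g_i$ are linearly independent on $[0,S]$. Hence we can fix $D$ such that $V=(c_k^S(g_i))_{k\le D,\,i\le p}$ has rank $p$. Let $V^+$ be a real left inverse of $V$.

*Step 1: a spanning property.* Let $\iota(z)=z$. We claim that the matrices

$$H_j=\big(\nu_k^{2j}\,c_l^T(A_S^j\iota)\big)_{l\le d,\,k\le D},\qquad j\in\mathbb N,$$

span $\mathbb R^{d\times D}$. Otherwise, there are real linear combinations $\psi_1,\dots,\psi_D$ of $e_1^T,\dots,e_d^T$, not all zero, with

$$\sum_{k\le D}\nu_k^{2j}\int_0^T\psi_k\,A_S^j\iota=0\qquad\text{for all }j. \tag{4}$$

For small $x>0$, the series $U=\sum_j(-x^2)^jA_S^j\iota$ converges in $C[0,T]$. It satisfies $U=\iota-x^2A_SU$, so $U''=x^2U$, $U(0)=0$ and $U'(S)=1$. Thus $U(z)=\sinh(xz)/(x\cosh(xS))$. Multiplying (4) by $(-x^2)^j$ and summing over $j$ gives

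$$\sum_{k\le D}\frac1{\nu_k\cosh(\nu_kSx)}\int_0^T\psi_k(z)\sinh(\nu_kxz)\,dz=0.$$

By real analyticity, this holds for all $x>0$. Suppose that $\psi_k\ne0$ vanishes to order $n_k\ge0$ at $T$. Repeated integration by parts shows that, as $x\to\infty$, the $k$-th term is asymptotic to a nonzero multiple of $x^{-n_k-1}e^{\nu_k(T-S)x}$. The largest $k$ with $\psi_k\ne0$ then dominates the sum. This contradiction proves the claim.

*Step 2: small matrices.* Fix $K$ such that $H_0,\dots,H_{K-1}$ span. For $\delta\in[-S,S]^K$, put

$$Z_\delta=(-J_0J_{S+\delta_0})\cdots(-J_0J_{S+\delta_{K-1}}),\qquad E(\delta)=\big(c_l^T(Z_\delta u_k)\big)_{l\le d,\,k\le D}.$$

The map $E$ is smooth, and $E(0)=0$. From

$$-J_0J_{S+\xi}\,g=A_Sg+\Big(\int_S^{S+\xi}g\Big)\iota$$

and $u_k(S)=(-1)^{k-1}$, we obtain

$$\frac{\partial E_{lk}}{\partial\delta_j}(0)=(-1)^{k-1}\nu_k^{2-2K}(H_j)_{lk}.$$

Hence the derivative of $E$ at $0$ is surjective. By the implicit function theorem, there are a neighborhood $\mathcal U$ of $0$ in $\mathbb R^{d\times D}$ and a continuous map $\Delta:\mathcal U\to[-S,S]^K$ with $E\circ\Delta=\mathrm{id}$.

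*Step 3: exact realization.* Let $j+K$ be even. Then $Z_\delta A_S^j=J_v$ for a word $v\in[0,T]^{2K+2j}$. Put $\Omega=\operatorname{diag}(\nu_1^2,\dots,\nu_D^2)$. The operators $Z_\delta$ have norm at most $T^{2K}$ on $C[0,T]$. By Lemma 2,

$$\big(c_l^T(Z_\delta A_S^jg_i)\big)_{l,i}=E(\delta)\,\Omega^{-j}V+O(\nu_{D+1}^{-2j}), \tag{5}$$

uniformly in $\delta$.

Put $\gamma=\eta\,\nu_D^{-2j}$. We can fix $\eta>0$, independently of $j$, so small that $\gamma M'V^+\Omega^j\in\mathcal U$ for all $M'\in[-2,2]^{d\times p}$. With $\delta=\Delta(\gamma M'V^+\Omega^j)$, the matrix (5) becomes

$$\gamma\big(M'+\Theta_j(M')\big),$$

where $\Theta_j$ is continuous and uniformly $O((\nu_D/\nu_{D+1})^{2j})$.

Fix $j$ so large that all entries of $\Theta_j$ lie in $[-1,1]$. For each $M\in[-1,1]^{d\times p}$, the map $M'\mapsto M-\Theta_j(M')$ sends $[-2,2]^{d\times p}$ into itself. Brouwer's theorem gives a fixed point, and hence the required word. Finally, by rescaling $M$, we may replace $\gamma$ by any smaller positive rational. ∎

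## 6. Encoding Classes of Sets into Schedules

This section proves the following theorem, from which all our negative results follow. From now on, $h:\mathbb N\to\mathbb N$ is an arbitrary computable, non-decreasing, unbounded function.

**Theorem 2.** *Let $P\subseteq2^{\mathbb N}$ be a $\Pi^0_3$ class. There exist a computable sequence $t$ of rationals with $0\le t_n\le h(n)$, a computable real sequence $y$, a computable $s\in[0,1]$, and entire functions $(f_X)_{X\in2^{\mathbb N}}$, real on $\mathbb R$, with the following properties.*

1. *We have $f_X[t]=y$ for all $X$, and $f_X\in\mathcal E_\pi$ for all $X\in P$.*
2. *The functions $f_X$ are pairwise distinct, $f_X\equiv_TX$, and $f_X(s)\equiv_TX$.*
3. *If $f\in\mathcal E_\pi$ and $f[t]=y$, then every name of $f$ computes a member of $P$.*
4. *The schedule $t$ is determining if and only if $P$ has at most one element.*

*For fixed $h$, a single oracle machine computes $t$ and $y$ from the function $r$ in (3). With computability understood relative to $r$, the theorem also holds for non-computable $r$.*

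### 6.1. The construction

Put $T_m=4^{m+2}$. We abbreviate $e_k^{T_m}$, $c_k^{T_m}$, $A_{T_m}$, $Q_{T_m}$ by $e_{m,k}$, $c_{m,k}$, $A_m$, $Q_m$, and speak of the tones of *level* $m$.

To the binary strings $\sigma$ of length $m$, we computably assign pairwise distinct tones $e_\sigma$ of level $m$ whose frequencies satisfy

$$|\omega_\sigma-\pi-r(\sigma)|<2^{-m-3}. \tag{6}$$

This is possible because the frequencies have spacing $\pi/T_m$, so each of these intervals contains at least $2^m$ of them. Let $c_\sigma$ be the coefficient functional of $e_\sigma$.

We have $3<\omega_\sigma<3.8$, so all assigned tones are low. The tone $e_{m,1}$ has frequency $\theta_m=\pi/(2T_m)<1$ and is not assigned. By (3) and (6),

$$X\in P\iff\limsup_{m\to\infty}\omega_{X|m}\le\pi. \tag{7}$$

We build $t$ in stages. Stage $m$ makes integration carry each of $e_{\sigma0}$ and $e_{\sigma1}$ approximately to a combination of $e_\sigma$ and $e_{m,1}$. The first component creates the tree. The second will ensure that, in a signal of finite $\|\cdot\|_4$-norm with zero samples, the amplitudes of the branches add up to zero.

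At the start of stage $m$, we have:

- an integer $b_m$ with $h(b_m)\ge T_m$;
- rational instants $t_0,\dots,t_{b_m-1}\in[0,T_m]$;
- computable numbers $\kappa_\sigma\ge1$ for $|\sigma|=m$.

Initially, $b_0$ is least with $h(b_0)\ge T_0$, the first $b_0$ instants are $0$, and $\kappa_\emptyset=1$. Define

$$W_m=J_{t_0}\cdots J_{t_{b_m-1}},\qquad\Gamma_m=4^{b_m}e^{4T_m},\qquad\Lambda_m=2^m\Gamma_m,$$

and, for $|\sigma|=m$,

$$F_\sigma=\kappa_\sigma W_me_\sigma,\qquad G_m=\Lambda_mW_me_{m,1},\qquad f_\sigma=F_\sigma-\sum_{l<m}G_l.$$

By (1), every entire $g$ satisfies $|g^{(b_m)}|_{T_m}\le\Gamma_m\|g\|_4$.

Each $f_\sigma$ is a polynomial plus finitely many sinusoids of frequency at most $\omega_\sigma$, and all its parameters are computable. The functions $f_\sigma$ with $|\sigma|=m$ are pairwise distinct, because their $b_m$-th derivatives are. Their differences therefore have isolated zeros.

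Put $I_{-1}=[0,1]$ and $\epsilon_{-1}=1$. By search, we find a nondegenerate closed rational interval $I_m\subseteq I_{m-1}$ of length at most $2^{-m}$ and a rational $\epsilon_m>0$ such that

$$\epsilon_m\le\epsilon_{m-1}/4,\qquad\epsilon_m\,T_m^{b_m}\Big(\Lambda_m+\max_{|\sigma|=m}\kappa_\sigma\Big)<4^{-m}, \tag{8}$$

$$|f_\sigma-f_{\sigma'}|>200\,\epsilon_m\ \text{ on }I_m\quad\text{for all distinct }\sigma,\sigma'\text{ of length }m. \tag{9}$$

Next, consider a triple $(N,\gamma,v)$, where $N\in4\mathbb N_+$, $\gamma>0$ is rational, and $v$ is a rational word in $[0,T_m]$ of some length $L$. It proposes to extend the schedule by the run $(0,T_m,\dots,0,T_m)$ of length $N$, followed by $v$. Accordingly, put

$$b_{m+1}=b_m+N+L,\qquad R_m=A_m^{N/2}J_v.$$

For $|\tau|=m+1$ and $\sigma=\tau^-$, put

$$\kappa_\tau=\kappa_\sigma\omega_\sigma^N/\gamma,\qquad\rho_\tau=\max(\omega_\sigma,\omega_\tau)+2^{-m-3}<4.$$

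These data also determine $\Gamma_{m+1}$ and $f_\tau$. The intended images of the low tones of level $m+1$ are

$$\phi_k=\begin{cases}(\kappa_{\tau^-}e_{\tau^-}+\Lambda_me_{m,1})/\kappa_\tau&\text{if }e_{m+1,k}=e_\tau,\ |\tau|=m+1,\\[2pt]0&\text{if }e_{m+1,k}\text{ is not assigned.}\end{cases}$$

We require the following for all $\tau$ of length $m+1$, with $\sigma=\tau^-$.

- **(C1)** $h(b_{m+1})\ge T_{m+1}$ and $6\,T_m^{b_m+1}\Gamma_m(4/9)^N<\epsilon_m$.
- **(C2)** $\kappa_\tau>4^{m+1}\Lambda_m\,e^{4T_{m+1}}(\omega_\sigma-2^{-m})^{b_{m+1}}$.
- **(C3)** $2\Gamma_{m+1}\sum_{k\le3T_{m+1}}|R_me_{m+1,k}-\phi_k|_{T_m}<\epsilon_m$.
- **(C4)** $\|f_\tau-f_\sigma\|_{\rho_\tau}<\epsilon_m$.

All quantities in these conditions are computable from the triple. For (C4), note that the derivatives of $f_\tau-f_\sigma$ of order at least $b_{m+1}$ are explicit sums of sinusoids with frequencies below $\rho_\tau$. The terms of the supremum thus have an explicit geometrically decaying bound. The conditions are therefore semi-decidable.

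We adopt the first triple for which a parallel search verifies them, and write $N_m$ for its run length. By (C1) and (C2), stage $m+1$ can then begin.

**Lemma 4.** *The search terminates at every stage.*

*Proof.* Apply Lemma 3 with $T=T_m$, $d=3T_m$ and the low tones of level $m+1$. This fixes $L$ and $\gamma$. We let $N\to\infty$ through multiples of $4$. All implied constants below are independent of $N$ and of the order of differentiation.

Define a matrix $M$ as follows. For $\sigma=\tau^-$, the column of $e_\tau$ has the entry $1$ in the row of $e_\sigma$ and the entry $\Lambda_m\theta_m^N/(\kappa_\sigma\omega_\sigma^N)$ in the row of $e_{m,1}$. All other entries of $M$ are zero. For large $N$, the entries lie in $[0,1]$, and Lemma 3 provides a real word $v\in[0,T_m]^L$.

By the choice of $M$, we have $A_m^{N/2}Q_mJ_ve_{m+1,k}=\phi_k$. With $\zeta_k=(\mathrm{id}-Q_m)J_ve_{m+1,k}$, it follows that

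$$R_me_{m+1,k}-\phi_k=A_m^{N/2}\zeta_k.$$

Since $|J_ve_{m+1,k}|_{T_m}\le T_m^L$, Lemma 2 gives

$$|A_m^j\zeta_k|_{T_m}=O(9^{-2j})\qquad\text{uniformly in }j\in\mathbb N. \tag{10}$$

As $b_{m+1}=N+O(1)$, the left side of (C3) is $O((4/9)^N)$. Conditions (C1) and (C2) also hold for large $N$, the latter because $\kappa_\tau$ is a fixed positive multiple of $\omega_\sigma^N$.

For (C4), let $e_\tau=e_{m+1,k}$ and $n_*=b_m+N$. Then

$$f_\tau-f_\sigma=F_\tau-F_\sigma-G_m=\kappa_\tau W_mA_m^{N/2}\zeta_k.$$

For $n\le n_*$, the $n$-th derivative of this function is $\kappa_\tau J_{t_n}\cdots J_{t_{n_*-1}}\zeta_k$. Up to sign, the product of integrations is a power of $A_m$ followed by at most $b_m+1$ further integrations. By (10) and $\rho_\tau<9$, the value of this derivative at $0$ is

$$O\big(\omega_\sigma^N\,9^{\,n-n_*}\big)=O\big((\omega_\sigma/\rho_\tau)^N\big)\,\rho_\tau^n.$$

For $n>n_*$, we estimate the three terms separately. We have $F_\sigma^{(n)}(0)=O(\omega_\sigma^n)$ and $G_m^{(n)}(0)=O(1)$. Moreover, $|F_\tau^{(n)}(0)|$ is at most $\kappa_\tau T_m^L$ if $n\le b_{m+1}$, and at most $\kappa_\tau\omega_\tau^{n-b_{m+1}}$ otherwise. All three terms are thus $O(\bar\omega^n)$, where $\bar\omega=\max(\omega_\sigma,\omega_\tau)$. Together, the two ranges give

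$$\|f_\tau-f_\sigma\|_{\rho_\tau}=O\big((\bar\omega/\rho_\tau)^N\big)\to0.$$

Fix $N$ so large that (C1)–(C4) hold. Only finitely many Taylor coefficients of $f_\tau$ depend on the entries of $v$. The left sides of (C3) and (C4) are therefore continuous in $v$, and a nearby rational word in $[0,T_m]^L$ satisfies all conditions. ∎

We have now defined a computable rational schedule. For $b_m\le n<b_{m+1}$, it satisfies $0\le t_n\le T_m\le h(b_m)\le h(n)$.

### 6.2. Signals with zero samples

To prove uniqueness, we must control all signals with zero samples. For an entire function $f$ and $|\sigma|=m$, define the normalized amplitude

$$x_\sigma(f)=c_\sigma(f^{(b_m)})/\kappa_\sigma.$$

**Lemma 5.** *Let $\|g\|_4\le1$ and $g[t]=0$. There are complex numbers $\mu_\sigma$ with*

$$\mu_\emptyset=0,\qquad\mu_\sigma=\mu_{\sigma0}+\mu_{\sigma1},\qquad|x_\sigma(g)-\mu_\sigma|\le8\epsilon_{|\sigma|}.$$

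*If all $\mu_\sigma$ vanish, then $g=0$.*

*Proof.* Write $x_\sigma=x_\sigma(g)$. By (2), $g^{(b_m)}=A_m^{N_m/2}g^{(b_m+N_m)}$. Lemma 2, (1) and (C1) give

$$|(\mathrm{id}-Q_m)g^{(b_m)}|_{T_m}\le6T_m\Gamma_m(4/9)^{N_m}<\epsilon_mT_m^{-b_m}. \tag{11}$$

We also have $g^{(b_m)}=R_mg^{(b_{m+1})}$. Split $g^{(b_{m+1})}$ into its low tones of level $m+1$ and a remainder. The norm of $R_m$ on $C[0,T_m]$ is at most $T_{m+1}^{b_{m+1}}$. By (11) at level $m+1$, the remainder thus contributes at most $\epsilon_{m+1}$. The coefficients of the low tones have modulus at most $2\Gamma_{m+1}$. Hence (C3) yields

$$\Big|g^{(b_m)}-\sum_{|\tau|=m+1}x_\tau\,(\kappa_{\tau^-}e_{\tau^-}+\Lambda_me_{m,1})\Big|_{T_m}\le2\epsilon_m. \tag{12}$$

Applying $c_\sigma/\kappa_\sigma$ for $|\sigma|=m$, and then $c_{m,1}/\Lambda_m$, we obtain

$$|x_\sigma-x_{\sigma0}-x_{\sigma1}|\le4\epsilon_m,\qquad\Big|\sum_{|\tau|=m+1}x_\tau\Big|\le\frac{2\Gamma_m+4\epsilon_m}{\Lambda_m}\to0. \tag{13}$$

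Define

$$\mu_\sigma=\lim_{k\to\infty}\ \sum_{\tau\succeq\sigma,\ |\tau|=k}x_\tau,$$

where $\tau\succeq\sigma$ means that $\tau$ extends $\sigma$. By (8) and (13), the limit exists and differs from $x_\sigma$ by at most $\sum_{k\ge m}2^{k-m}\cdot4\epsilon_k\le8\epsilon_m$. Additivity is immediate, and the second part of (13) gives $\mu_\emptyset=0$.

If all $\mu_\sigma$ vanish, then $|x_\tau|\le2\epsilon_m$ for $|\tau|=m+1$. From $g=W_mg^{(b_m)}$, (12) and (8), we get

$$|g|_{T_m}\le T_m^{b_m}\,2^{m+3}\epsilon_m\Big(\Lambda_m+\max_{|\sigma|=m}\kappa_\sigma\Big)<2^{3-m}$$

for every $m$. Hence $g=0$. ∎

The bandwidth constraint enters through the next lemma.

**Lemma 6.** *Let $f\in\mathcal E_\pi$ and $Y\in2^{\mathbb N}$. If $|x_{Y|m}(f)|\ge4^{-m}$ for all large $m$, then $Y\in P$.*

*Proof.* Let $\pi<\rho<4$ and $\tau=Y|(m+1)$. For large $m$, (1) gives

$$4^{-m-1}\kappa_\tau\le|c_\tau(f^{(b_{m+1})})|\le2\|f\|_\rho\,\rho^{b_{m+1}}e^{4T_{m+1}}.$$

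By (C2), it follows that $(\omega_{Y|m}-2^{-m})^{b_{m+1}}\le2\|f\|_\rho\,\rho^{b_{m+1}}$. Thus $\limsup_m\omega_{Y|m}\le\rho$. Let $\rho$ decrease to $\pi$ and apply (7). ∎

### 6.3. Proof of Theorem 2

*Property 1.* By (C4) and (8), the limit $f_X=\lim_mf_{X|m}$ exists with respect to $\|\cdot\|_4$, and

$$\|f_X-f_{X|m}\|_4\le\tfrac43\epsilon_m. \tag{14}$$

For $n<b_m$, the $n$-th derivatives of $F_{X|m}$ and $G_m$ vanish at $t_n$. Therefore

$$f_X^{(n)}(t_n)=-\sum_{l:\ b_l\le n}G_l^{(n)}(t_n)=:y_n.$$

This is a computable real sequence that does not depend on $X$.

Let $X\in P$ and $\rho>\pi$. By (7), there is $m_0\ge1$ with $\rho_{X|m}<\rho$ for all $m\ge m_0$. Then $\|f_{X|m_0}\|_\rho<\infty$, and by (C4) the subsequent increments are summable in $\|\cdot\|_\rho$. Hence $\|f_X\|_\rho<\infty$, and so $f_X\in\mathcal E_\pi$.

*Property 2.* Let $s$ be the common point of the intervals $I_m$. It is computable. By (14), $X$ computes a name of $f_X$. The norms $\|f_X\|_4$ have a common bound, so a single machine computes $f_X(s)$ from any name of $f_X$. Finally, (1) and (14) give

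$$|f_X(s)-f_{X|m}(s)|\le\tfrac43e^4\epsilon_m<100\,\epsilon_m.$$

By (9), $X|m$ is the only string $\sigma$ of length $m$ with $|f_X(s)-f_\sigma(s)|<100\,\epsilon_m$. It can be found by search from any name of $f_X(s)$. This also shows that the $f_X$ are pairwise distinct.

*Property 3.* Let $f\in\mathcal E_\pi$ satisfy $f[t]=y$. Fix any $X$ and put $g=f-f_X$. After rescaling, Lemma 5 gives an additive family $(\mu_\sigma)$ with $\mu_\emptyset=0$ and $x_\sigma(g)=\mu_\sigma+O(4^{-|\sigma|})$. For $|\sigma|=m\ge1$, apply $x_\sigma$ to

$$f=g+F_{X|m}+(f_X-f_{X|m})-\sum_{l<m}G_l.$$

The second term contributes $1$ if $\sigma=X|m$, and $0$ otherwise. By (14) and (8), the third contributes at most $\frac83\Gamma_m\epsilon_m=O(4^{-m})$ in modulus. Since $\theta_l<1$, the last contributes at most

$$\sum_{l<m}2\Lambda_l/\kappa_\sigma\le4\Lambda_{m-1}/\kappa_\sigma,$$

which is $O(4^{-m})$ by (C2). Let $\mu'_\sigma=\mu_\sigma+1$ if $\sigma$ is a prefix of $X$, and $\mu'_\sigma=\mu_\sigma$ otherwise. Then $(\mu'_\sigma)$ is additive, $\mu'_\emptyset=1$, and

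$$x_\sigma(f)=\mu'_\sigma+O(4^{-|\sigma|}). \tag{15}$$

Summing (15) over the extensions of $\sigma$ of length $k$ approximates $\mu'_\sigma$ within $O(2^{-k})$. Every name of $f$ therefore computes the family $(\mu'_\sigma)$, using fixed integer bounds for $\|f\|_4$ and for the constant in (15).

If $|\sigma|=m$ and $|\mu'_\sigma|\ge3^{-m}$, then some child $\tau$ of $\sigma$ has $|\mu'_\tau|>3^{-m-1}$, and such a child can be found by search. Starting from the empty string, we compute $Y$ with $|\mu'_{Y|m}|\ge3^{-m}$ for all $m$. By (15) and Lemma 6, $Y\in P$.

*Property 4.* If $P$ has two elements, Properties 1 and 2 give two signals in $\mathcal E_\pi$ with the same samples.

Now suppose that $P$ has at most one element. Let $g\in\mathcal E_\pi$ satisfy $g[t]=0$. We may assume $\|g\|_4\le1$, and we take $(\mu_\sigma)$ from Lemma 5. If $\mu_\sigma\ne0$, we repeatedly pass to a child with the larger value of $|\mu|$. This gives an extension $Y$ of $\sigma$ and a constant $c>0$ with $|\mu_{Y|m}|\ge c\,2^{-m}$ for all $m\ge|\sigma|$. Then $|x_{Y|m}(g)|\ge c\,2^{-m}-8\cdot4^{-m}$, and Lemma 6 gives $Y\in P$.

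At each length, there is thus at most one string with $\mu_\sigma\ne0$. The values at each length add up to $\mu_\emptyset=0$, so they all vanish. By Lemma 5, $g=0$.

The construction accesses $P$ only through the values of $r$, and the termination of its searches does not depend on $r$ being computable. This proves the final assertions of the theorem. ∎

## 7. Structural Properties of Signals with an AG Description

We now answer the second question of the introduction.

**Theorem 3.**

1. *Let $f\in\mathcal E_\pi$ have an AG description. Then $f$ has a hyperarithmetical name. If $f\equiv_TX$, then $X$ is a $\Pi^0_3$ singleton.*
2. *Let $X$ be a $\Pi^0_3$ singleton. There exist a signal $f\in\mathcal E_\pi$, real on $\mathbb R$, and a computable $s\in[0,1]$ such that $f\equiv_TX$, $f(s)\equiv_TX$, and $f$ has an AG description with rational instants $0\le t_n\le h(n)$.*

*Thus a Turing degree is the degree of a signal with an AG description if and only if it contains a $\Pi^0_3$ singleton.*

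*Proof.* 1. Let $(t,y)$ be the description, and fix an integer $C\ge\|f\|_4$. Since $t$ is determining, a double sequence is a name of $f$ if and only if both of the following hold.

- It is a name of a function $g$ with $\|g\|_4\le C$ and $g[t]=y$.
- This function satisfies $\forall k\,\exists j\,\forall n\ge j:\ |g^{(n)}(0)|\le(\pi+2^{-k})^n$.

The first condition is $\Pi^0_1$, and the second is $\Pi^0_3$.

For $q\in\mathbb Q+i\mathbb Q$, the relation $|f^{(n)}(0)-q|<2^{-j}$ can now be expressed with either an existential or a universal quantifier over names of $f$. It is therefore $\Delta^1_1$. It computes a name of $f$, which is hyperarithmetical by (F1).

Suppose that a machine $\Phi$ computes a name of $f$ from $X$, and that a machine $\Psi$ computes $X$ from every name of $f$. Then $X$ is the only set $Y$ such that $\Phi(Y)$ is total, $\Phi(Y)$ is a name of $f$, and $\Psi(\Phi(Y))=Y$. This is a $\Pi^0_3$ condition on $Y$.

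2. Apply Theorem 2 to $P=\{X\}$ and take $f=f_X$. ∎

**Corollary 1.** *There exist a signal $f$ with $B(f)=\pi$ and a computable $s\in[0,1]$ such that $f$ has an AG description with rational instants $0\le t_n\le h(n)$, and the real number $f(s)$ belongs to no level of the Zheng–Weihrauch hierarchy.*

*Proof.* By (F1), Theorem 3 applies to $X=\emptyset^{(\omega)}$. A number on level $n$ of the hierarchy arises from a computable rational sequence by $n$ alternating suprema and infima. It is therefore computable from $\emptyset^{(n)}$, whereas $f(s)\equiv_T\emptyset^{(\omega)}$. Theorem 1 excludes $B(f)<\pi$. ∎

In particular, the halting and totality oracles considered in [1] do not suffice to evaluate this signal.

## 8. Decidability of Uniqueness and Solvability

Theorem 2 also determines the complexity of the Abel–Goncharov problem itself. The second statement below does not involve computability.

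**Theorem 4.**

1. *The set of indices of computable, rational, determining schedules with $0\le t_n\le h(n)$ is $\Pi^1_1$-complete.*
2. *The determining schedules form a complete coanalytic, and hence non-Borel, subset of $\prod_n[0,h(n)]$. In contrast, the bounded determining schedules form a Borel subset of $\mathbb R^{\mathbb N}$.*
3. *The set of indices of computable pairs $(t,y)$ with $0\le t_n\le h(n)$ for which $f[t]=y$ has a solution in $\mathcal E_\pi$ is $\Sigma^1_1$-complete. For some such pair, no solution in $\mathcal E_\pi$ has a hyperarithmetical name.*

*Proof.* Being a name of a signal $f\in\mathcal E_\pi$ with $f[t]=y$ is arithmetical in $t$ and $y$. The condition $f\ne0$ is arithmetical as well. This gives the upper bounds in all three completeness statements.

For a tree $U$ on $\mathbb N$, let $P_U$ consist of the binary sequences

$$i\,0^{n_0}\,1\,0^{n_1}\,1\cdots,$$

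where $i\in\{0,1\}$ and $(n_k)_{k\in\mathbb N}$ is an infinite branch of $U$. This class is $\Pi^0_2$ relative to $U$, uniformly in $U$. It is empty if $U$ has no infinite branch, and has at least two elements otherwise.

Theorem 2 gives a computable, and hence continuous, map $U\mapsto(t,y)$. By Property 4, $t$ is determining if and only if $U$ has no infinite branch. By Properties 1 and 3, $f[t]=y$ is solvable in $\mathcal E_\pi$ if and only if $U$ has an infinite branch. The completeness statements follow from (F2). For the tree in (F3), Property 3 shows that no solution in $\mathcal E_\pi$ has a hyperarithmetical name.

It remains to treat bounded schedules. By the proof of Theorem 1, a bounded schedule is determining if and only if, for some rational $\rho\in(\pi,4)$, there is no $g\ne0$ with $\|g\|_\rho\le1$ and $g[t]=0$. The ball $\|g\|_\rho\le1$ is compact in the topology of coefficientwise convergence. For fixed $\rho$, the pairs $(t,g)$ with $g\ne0$ in this ball and $g[t]=0$ form an $F_\sigma$ set. Its projection along the compact factor is again $F_\sigma$. The stated condition is therefore Borel. ∎

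## 9. Conclusion

We have studied descriptions in which each derivative of a signal in $\mathcal E_\pi$ is sampled once. Bounded, computable, determining schedules all lead to the class $\mathcal{CE}_\pi$ of [1]. Schedules that grow at an arbitrarily slow computable rate lead to signals of every $\Pi^0_3$-singleton degree. These schedules are built for the purpose, and we make no claim about typical unbounded ones. Our classification concerns Turing degrees. A sequence of real numbers need not have a Turing degree [6], and we leave open whether this can happen for a signal with an AG description.

The closest earlier results on descriptions of analytic functions are those of [1] and of Pauly and Steinberg [11]. For the descriptions compared there, one natural number of advice suffices for translation, so the computable functions remain the same. Uncomputable growth parameters of computable entire functions appear in [1] and, more recently, in [12]. A classical example of computable data with a unique uncomputable solution is the wave equation of Pour-El and Richards [13]. Its solution is computable from the halting problem, whereas here no single hyperarithmetical oracle suffices for all instances. In functional analysis, inverses of continuous linear injections are known to reach high Borel classes [14]. There the operator may be chosen freely. Here only the instants may be chosen, which is why Lemma 3 is needed.

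Classical work on the Abel–Goncharov problem gives sharp uniqueness theorems for whole families of schedules. Schoenberg [15] showed that every schedule in $[-1,1]$ distinguishes functions of type below $\pi/4$. Popov [16] found the maximal uniqueness spaces for families defined by a majorant of the instants. For periodic schedules, uniqueness is governed by the zeros of an explicit determinant; see [17]. Theorem 4 shows that, for type at most $\pi$, no Borel criterion covers individual unbounded schedules. It is an analogue of the theorem of Kaufman and Solovay that the closed sets of uniqueness for trigonometric series form a complete coanalytic set [9].
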